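\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathrsfs,enumerate,parskip}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathbb G}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cut}[1]{\langle #1\rangle}
\newcommand{\err}{\mathrm{err}_n}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\bq}{\mathbf q}
\newcommand{\ba}{\mathbf a}
\newcommand{\bc}{\mathbf c}
\newcommand{\sd}{\mathsf d}
\newcommand{\sL}{\mathsf L}

\title[Maximum Score with Multiway Fixed Effects]{Maximum Score with Multiway Fixed Effects\\ Can Beat the Cube-Root Rate}
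\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the unsmoothed maximum score estimator on a complete $K$-way array of $N$ independent cells, when the slope is estimated jointly with an additive fixed effect for each of the $p$ clusters. Under a conditional median restriction and smoothness, moment and identification conditions, the error of the slope is $O_P(N^{-1/3}+(p/N)^{2/3})$. For two-way arrays with sides of the same order, this is the cube-root rate that maximum score has when the effects are known, and an example shows that it cannot be improved. For $K\ge3$, with sides of the same order and a centring condition on the covariates, the slope converges strictly faster than the cube-root rate, by at least a power of $\log N$. The Gaussian process behind the Kim--Pollard limit disappears when the effects are profiled out. The proof represents the Fourier spectrum of the profile score by flows on the hypergraph of cells. We do not determine the exact rate for $K\ge3$ or a limit law.
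\end{abstract}

\maketitle

\section{Introduction}

With $N$ independent observations, the maximum score estimator of \citet{manski75} has an error of exact order $N^{-1/3}$ \citep{kp90}. \citet{cr26} study it on arrays clustered along $K\ge2$ dimensions, leaving the cluster shocks in the error. They obtain a normal limit at rate $n^{1/2}$, where $n$ is the shortest side of the array. This is slower than $N^{1/3}$, and their two-way theory recovers the cube-root rate only when the cluster-level scores are nearly degenerate.

The usual alternative is to estimate a fixed effect for every cluster, which removes additive shocks from the error and lets them be correlated with the covariates. For maximum score this looks unpromising. With $p$ effects, each is estimated with an error of order $(p/N)^{1/3}$, and the criterion has no expansion through which these errors could be shown to cancel in the slope.

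This paper shows that they do cancel, and that they can even help. We consider complete arrays whose cells are independent given the cluster shocks, under a median restriction and the regularity conditions of Assumption~\ref{a1}. Theorem~\ref{t1} bounds the error of the slope by $N^{-1/3}+(p/N)^{2/3}$. In a two-way panel or a bipartite network this is $n^{-2/3}$, which is $N^{-1/3}$ when the sides are of the same order. Proposition~\ref{p1} shows that the two-way bound is attained.

Our main result is Theorem~\ref{t2}. Suppose that $K\ge3$, that the sides are of the same order, and that the covariates satisfy a centring condition, as they do in additive Gaussian designs. Then every joint maximiser satisfies
\[
N^{1/3}(\hat\theta-\theta_0)\to0\quad\text{in probability}.
\]
The criterion is not smoothed, the sample is not split and nothing is tuned. Yet in such designs the estimator converges faster than the maximum score estimator that is given the true effects.

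The cube-root rate comes from the roughness of the score: over a distance $t$, its increments have variance of order $Nt$. Proposition~\ref{p2} shows that profiling does not increase the order of these fluctuations. Proposition~\ref{p3} shows that, under the conditions of Theorem~\ref{t2}, it lowers the order. Informally, a small change in the slope makes the fitted effects rearrange themselves over a much larger distance, and this smooths the profile.

The gain that we prove is a small power of $\log N$, which we do not expect to be sharp. We obtain no limit law, and our results concern exact global maximisers. Whether the random fluctuations also shrink for $K=2$ remains open.

Joint estimation of fixed effects is well understood for smooth likelihoods \citep{fw16,graham17}. Semiparametric methods have instead differenced the effects out \citep{manski87,glx23}. The closest general result is that of \citet{mbr21}, who bound the error of the whole coefficient vector of maximum score in growing dimension. Under the usual margin condition their bound is $(p/N)^{1/3}$ up to logarithms. Rates faster than $N^{1/3}$ are available by changing the estimator: by smoothing \citep{horowitz92}, by averaging over subsamples \citep{sls18,bds19}, or by using a surrogate criterion \citep{llsw26}.

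Our comparison argument is a discrete relative of the Sudakov--Fernique inequality. Proposition~\ref{p3} is a superconcentration result in the sense of \citet{chatterjee14}. Studying the Fourier spectrum as a random set follows \citet{gps10}, and excluding low-degree terms through their graph structure is in the spirit of \citet{eldan20}. Divergence-free frequencies are familiar from the dual representation of periodic spin systems \citep{fs81}.

\subsection*{Notation}
The cells are $e\in\prod_{k=1}^K\{1,\dots,N_k\}$. Put
\[
N=\prod_kN_k,\qquad n=\min_kN_k,\qquad p=\sum_kN_k,\qquad h=(p/N)^{1/3}.
\]
Limits are taken as $n\to\infty$ with $K\ge2$ and $d$ fixed, so that $h\to0$. A cluster is a pair $v=(k,i)$, and $v\in e$ means that the $k$th index of $e$ is $i$. An array $z$ is \emph{additive} if $z_e=\sum_{v\in e}a_v$ for some $(a_v)$. We write $\cut y=\min(1,|y|)$, and $\|\cdot\|$ is the Euclidean norm of a vector or an array. Positive constants $c,C$ depend only on $K$, $d$ and the constant $C_0$ below, and may change from line to line. Inequalities are asserted for all large $n$.

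\section{Maximum Score with Multiway Fixed Effects}\label{s2}

\subsection{The model and the estimator}

In each cell we observe $Y_e\in\{-1,1\}$, a scalar $V_e$ whose coefficient is normalised to one, and $X_e\in\R^d$. The model is
\[
Y_e=\operatorname{sgn}(S_e-\epsilon_e),\qquad S_e=V_e+X_e'\theta_0+\sum_{v\in e}\alpha_{0v}.
\]
The effects $\alpha_{0v}$ are non-random, and the laws of the cells may depend on $e$ and $n$. For a separately exchangeable array, this amounts to conditioning on all shocks other than those specific to a cell. The median restriction below is then conditional on these shocks, unlike that of \citet{cr26}.

The score and the profile score are
\[
Q(\theta,\alpha)=\sum_e\ind\Big\{Y_e\Big(V_e+X_e'\theta+\sum_{v\in e}\alpha_v\Big)>0\Big\},\qquad L(\theta)=\max_{\alpha\in\R^p}Q(\theta,\alpha).
\]
Our bounds hold for all maximisers at once, so we put
\[
\err=\sup\{\|\theta-\theta_0\|:\theta\text{ maximises }L\text{ over }\R^d\}.
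\]

Let $f_e^\pm(s\mid x)$ be the sub-density of $S_e$ on $\{Y_e=\pm1\}$ given $X_e=x$. Put $g_e=f_e^+-f_e^-$ and $\dot g_e(x)=\partial_sg_e(0\mid x)$.

\begin{assumption}\label{a1}
There is a constant $C_0$ such that the following hold for all $n$ and $e$.
\begin{enumerate}[(i)]
\item The cells are independent, and $\operatorname{Med}(\epsilon_e\mid V_e,X_e)=0$.
\item The $f_e^\pm$ are twice continuously differentiable in $s$. They and their first two derivatives are bounded by $C_0$, and $\E\dot g_e(X_e)\ge1/C_0$.
\item There is an $\R^d$-valued additive array $A$ with $\E\|X_e-A_e\|^3\le C_0$ and
\[
\sum_ez_e\,\E[\dot g_e(X_e)(X_e-A_e)]=0\quad\text{for every additive }z.
\]
\item For all $\theta$ and $\alpha$, $\E Q(\theta_0,\alpha_0)-\E Q(\theta,\alpha)\ge N\min(1,\|\theta-\theta_0\|^2)/C_0$.
\end{enumerate}
\end{assumption}

The display in (iii) defines $A$ as the weighted least squares projection of the covariates on the cluster dummies, so (iii) is only a moment condition. Condition (iv) says that the effects cannot mimic a change in the slope. It holds if the matrices $\E[\dot g_e(X_e)W_eW_e']$, with $W_e=(1,(X_e-A_e)')'$, have eigenvalues bounded away from zero. Indeed, a Taylor expansion then bounds the expected score of each cell near the truth, and by (i) this score is non-increasing along rays from the truth. The covariates $X_e$ may be discrete, and the errors may be heteroskedastic.

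\subsection{Rates of convergence}

\begin{theorem}[Rate with estimated effects]\label{t1}
Under Assumption~\ref{a1},
\[
\err=O_P\big(N^{-1/3}+(p/N)^{2/3}\big).
\]
In particular, $\err=O_P(n^{-2/3})$ when $K=2$.
\end{theorem}

The second term reflects an incidental parameter bias. For two-way arrays it cannot be removed.

\begin{proposition}[Sharpness for $K=2$]\label{p1}
Let $K=2$, $d=1$, $\theta_0=0$ and $\alpha_0=0$. Let the cells be i.i.d., with $V_e\sim N(0,1)$ independent of a uniform $X_e\in\{-1,1\}$, and
\[
\E[Y_e\mid V_e,X_e]=\tfrac12\tanh V_e+\tfrac14X_e\tanh^2V_e.
\]
Then Assumption~\ref{a1} holds. With probability at least $c$, every maximiser $\theta$ of $L$ satisfies $|\theta|\ge cn^{-2/3}$.
\end{proposition}

With three or more dimensions of comparable size, the second term in Theorem~\ref{t1} is $o(N^{-1/3})$. One would then expect a Chernoff-type limit. Under the next assumption there is none.

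\begin{assumption}\label{a2}
$K\ge3$, $\max_kN_k\le C_0n$, and $\E[X_e\mid S_e=0]=A_e$ for every $e$, in the sense that $\E[f_e^+(0\mid X_e)(X_e-A_e)]=0$.
\end{assumption}

\begin{theorem}[Faster than the cube-root rate]\label{t2}
Under Assumptions~\ref{a1} and~\ref{a2},
\[
\Pr\big\{\err>N^{-1/3}(\log N)^{-1/(300d)}\big\}\to0.
\]
\end{theorem}

If $\epsilon_e$ is independent of the covariates, the centring condition in Assumption~\ref{a2} says that the array $\E[X_e\mid S_e=0]$ is additive. It thus allows additive cluster components in the covariates, but generally not interactions between them. The design of Proposition~\ref{p1} satisfies it, so Theorem~\ref{t2} is false for $K=2$.

\begin{example}[Additive Gaussian covariates]
Let $(V_e,X_e')'$ be the sum of a non-random additive array and i.i.d.\ Gaussian vectors with a fixed non-singular law, and let $\E S_e$ be uniformly bounded. Let the $\epsilon_e$ be i.i.d.\ and independent of the covariates, with median zero and a density that is positive at zero and has a bounded continuous derivative. Then $\E[X_e\mid S_e=0]$ is additive, so Assumption~\ref{a1} and the centring condition hold. These are the simulation designs of \citet{cr26}, with the cluster shocks bounded and conditioned on.

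If $(S_e,X_e)$ has the same law in every cell, the maximiser of $Q(\cdot,\alpha_0)$ has a non-degenerate limit at rate $N^{1/3}$ \citep{kp90}. For $K\ge3$ and sides of the same order, the estimator that ignores the known effects therefore converges strictly faster. $\lozenge$
\end{example}

\section{Fluctuations of the Profile Score}\label{s3}

From now on we write $X_e$ for $X_e-A_e$ and $\theta$ for $\theta-\theta_0$. Since $(A_e'\theta)_e$ is additive,
\[
L(\theta)=\max_{z\text{ additive}}\sum_em_e(X_e'\theta+z_e),\qquad m_e(t)=\ind\{Y_e(S_e+t)>0\}.
\]
Let $J_e=\E[\dot g_e(X_e)X_eX_e']$ and $J=N^{-1}\sum_eJ_e$. Assumption~\ref{a1}(iv) implies that the eigenvalues of $J$ are at least $c$.

The first result separates the slope from the effects. Its bound contains $(N\delta)^{1/2}$, where a uniform maximal inequality would give at best $(Np\delta)^{1/2}$.

\begin{proposition}[Comparison]\label{p2}
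Let Assumption~\ref{a1} hold. There is a constant $\delta_0>0$ with the following property. Let $0\le\delta,\delta_1\le\delta_0$, let $\Gamma\subset\{\|\gamma\|\le\delta_1\}$ be finite and let $\cB\subset\{\|b\|\le\delta\}$ be countable. Let $\tau_1:\Gamma\to[0,N\delta_1^2]$ and $\tau_2:\cB\to[0,N\delta^2]$ be integer-valued. Then
\begin{align*}
\E\max_{\gamma,b}\{L(\gamma+b)+\tau_1(\gamma)+\tau_2(b)\}
&\le\E\max_\gamma\{L(\gamma)+\tau_1(\gamma)\}+\sup_b\{\tau_2(b)-\tfrac N2b'Jb\}\\
&\quad+C(N\delta)^{1/2}+CN\delta(h^2+\delta^2+\delta_1).
\end{align*}
\end{proposition}

The second result says that, on the cube-root scale, the profile score converges to a non-random parabola.

\begin{proposition}[Disappearance of the Gaussian process]\label{p3}
Let Assumptions~\ref{a1} and~\ref{a2} hold. If $N^{-1/3}\le t\le N^{-1/3}\log N$ and $\|\theta\|\le t$, then
\[
\E\big|L(\theta)-L(0)+\tfrac N2\theta'J\theta\big|\le C(Nt)^{1/2}(\log N)^{-1/32}.
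\]
\end{proposition}

The idea is as follows. Expand the profile score in a Fourier series in the indices $S_e$, so that each term attaches a frequency $\omega_e$ to each cell. Roughness at scale $t$ comes from terms in which some frequency is of order $1/t$. Shifting all indices in a cluster $v$ is undone by its fixed effect, so $\sum_{e\ni v}\omega_e$ is nearly zero. A large frequency on one cell must thus be balanced in each of its clusters by frequencies on other cells. Each of these must be balanced in $K-1$ further clusters, and so on.

Terms in which this process closes up after a few steps have negligible weight. In the other terms the total frequency grows by a factor of almost $K-1\ge2$ at each step. On the other hand, the frequency distribution of a single cell is known exactly, and it limits the total. The two facts are compatible only if the rough terms have little weight.

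Appendix~\ref{sA} proves Proposition~\ref{p2}, Theorem~\ref{t1} and Proposition~\ref{p1}. Appendix~\ref{sB} proves Proposition~\ref{p3} and Theorem~\ref{t2}.

\appendix

\section{Proofs under Assumption~\ref{a1}}\label{sA}

\subsection{Preliminaries}

The inequalities in the score are strict, so its upper level sets are open. We may therefore restrict parameters to rational values when taking maxima.

The median restriction gives $sg_e(s\mid x)\ge0$, so $f_e^+(0\mid x)=f_e^-(0\mid x)=:f_e(x)$. A non-negative function with $|f''|\le C_0$ satisfies $(f')^2\le2C_0f$. Hence Assumption~\ref{a1}(ii) gives $\E f_e^\pm(s\mid X_e)\ge c$ for $|s|\le c$. Also, for every function $t(\cdot)$,
\begin{equation}\label{bayes}
1-\E m_e(t(X_e))\ge\E\int\min_\pm f_e^\pm(s\mid X_e)\,ds\ge c\,\E f_e(X_e)^2\ge c.
\end{equation}

Put $M_e(\theta,z)=\E[m_e(X_e'\theta+z_e)-m_e(0)]$ and $\bc_e=\E[\dot g_e(X_e)X_e]$. Then $\sum_ez_e\bc_e=0$ for additive $z$, and
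\begin{equation}\label{grad}
\nabla_\theta M_e=\E[X_eg_e(-X_e'\theta-z_e\mid X_e)]=-J_e\theta-z_e\bc_e+O(\|\theta\|^2+z_e^2).
\end{equation}
The gradient is also $O(\|\theta\|+\cut{z_e})$, and $-M_e(0,z)$ lies between $c\cut{z_e}^2$ and $C\cut{z_e}^2$. Therefore
\begin{equation}\label{margin}
-C\cut{z_e}^2-C\|\theta\|^2\le M_e(\theta,z)\le-c\cut{z_e}^2+C\|\theta\|^2.
\end{equation}

The next lemma is a form of offset symmetrisation \citep{lrs15}.

\begin{lemma}\label{lmax}
Let $\psi_e(\zeta)$ be independent processes on a countable set, with $|\psi_e|\le1$, and let $\psi_e'$ be independent copies. Suppose that $(\psi_e(\zeta),\psi_e'(\zeta))_e$ always takes at most $\mathsf M\ge2$ values as $\zeta$ varies. For $0<\kappa\le1$,
\[
\E\exp\Big\{\frac\kappa8\sup_\zeta\sum_e(\psi_e-\E\psi_e-\kappa\E\psi_e^2)\Big\}\le\mathsf M.
\]
If $\sum_e\E\psi_e^2\le\sigma^2$ for all $\zeta$, then $\sup_\zeta|\sum_e(\psi_e-\E\psi_e)|$ has $L_2$ norm at most $C(\sigma\sqrt{\log\mathsf M}+\log\mathsf M)$.
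\end{lemma}

\begin{proof}
Each summand is the expectation over $\psi_e'$ of $y_e-\frac\kappa2(\psi_e^2+\psi_e'^2)$, where $y_e=\psi_e-\psi_e'+\frac\kappa2(\psi_e^2-\psi_e'^2)$. Apply Jensen's inequality. Exchanging $\psi_e$ and $\psi_e'$ at random attaches a random sign to $y_e$. As $y_e^2\le8(\psi_e^2+\psi_e'^2)$, each of the $\mathsf M$ exponentials has mean at most one over the signs. The last claim follows on optimising $\kappa$.
\end{proof}

Any $CN$ affine functions of $p+2d$ variables have at most $h^{-Cp}\le N^{Cp}$ sign patterns. This bounds $\mathsf M$ in the applications below. Put $l_h=\log(1/h)$ and
\[
\rho(z)^2=\frac1N\sum_e\cut{z_e}^2,\qquad|z|_1=\frac1N\sum_e|z_e|,\qquad
\G(\theta,z)=\sum_e\{m_e(X_e'\theta+z_e)-m_e(0)-M_e(\theta,z)\}.
\]

\begin{lemma}\label{lent}
\hfill
\begin{enumerate}[(a)]
\item Each additive $z$ has an additive truncation $\bar z$ with $|\bar z_e|\le C$ and $\sum_e(\bar z_e^2+\ind\{\bar z_e\ne z_e\})\le CN\rho(z)^2$.
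\item For $r\ge h^2$, the supremum of $|\G|$ over $\|\theta\|\le r$, $|\bar z|_1\le r$ and $\rho(z)^2\le r/l_h$ has $L_2$ norm at most $C(Npr)^{1/2}$.
\item For fixed $c_1>0$ and $\delta\le1$, $\E\sup_{\|\theta\|\le\delta,\,z}\{|\G(\theta,z)|-c_1N\rho(z)^2\}\le CN(h^2+\delta^2)$, where $C$ also depends on $c_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The difference $a_{k,i}-a_{k,i'}$ is a difference of two entries of $z$ on any line in direction $k$. So the average of $\cut{a_{k,i}-a_{k,i'}}^2$ over $(i,i')$ is at most $4\rho(z)^2$. Choosing the best $i'$ in each dimension, we can write $z_e=a_0+\sum_{v\in e}a_v$ with $N_k^{-1}\sum_i\cut{a_{k,i}}^2\le4\rho(z)^2$. It follows that $\cut{a_0}\le C\rho(z)$. Replace by zero those of $a_0$ and the $a_v$ that exceed one in modulus.

(b) The norm $\|\theta\|+|z|_1$ is defined on a space of dimension at most $p+d$. Its ball of radius $2r$ has $2^{-j}r$-nets of logarithmic size at most $Cp(j+1)$. An increment of $\G$ over distance $u$ has $\sigma^2\le CNu$. By Lemma~\ref{lmax}, chaining down to mesh $r/l_h$ costs at most
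\[
C\sum_{0\le j\le C\log l_h}\big\{(Npr2^{-j}(j+1))^{1/2}+p(j+1)\big\}\le C(Npr)^{1/2}.
\]
The remaining increment, from the finest net to $(\theta,\bar z)$ and on to $(\theta,z)$, has $\sigma^2\le CNr/l_h$ and $\log\mathsf M\le Cpl_h$. It obeys the same bound.

(c) Let $\Xi(r)$ be the supremum of $|\G|$ over $\|\theta\|\le\delta$ and $\rho(z)\le r$, for $r\ge r_0=h+\delta$. By (b), $\E\Xi(r)^2\le CNpr$ if $r\le1/l_h$. By Lemma~\ref{lmax}, $\E\Xi(r)^2\le CNpl_h$ always. As $p=Nh^3$, these give $\E\Xi(r)^2\le CN^2h^{5/2}r^{3/2}$ for all $r\ge r_0$. Hence $\E\Xi(r_0)\le CNr_0^2$ and $\E(\Xi(2r)-c_1Nr^2)_+\le CNh^{5/2}r^{-1/2}$. Sum over $r=2^jr_0$.
\end{proof}

\subsection{Deleting one cell}

Take the setting of Proposition~\ref{p2}, and put $\varrho=h^2+\delta^2+\delta_1$. Independently of each other and of the data, let $I_e$ be Bernoulli with mean $\lambda$, let $U_e$ be uniform on $[0,1]$, and let $\xi_e$ be uniform on the $2d$ coordinate vectors of length $C_1$. We fix $C_1\ge1$ below and then take $\delta_0$ to be a small multiple of $C_1^{-2}$. Define
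\[
o_e(b)=\ind\{U_e\le\tfrac12+\xi_e'b-\tfrac12b'J_eb\}-\ind\{U_e\le\tfrac12\}.
\]
For $\zeta=(\gamma,b,z)$, the \emph{mixed criterion} is $\tau_1(\gamma)+\tau_2(b)+\sum_eu_e(\zeta)$, where
\[
u_e(\zeta)=m_e(X_e'\gamma+I_eX_e'b+z_e)+(1-I_e)o_e(b).
\]
It is integer-valued. Enumerate the parameters, and let $\hat\zeta=(\hat\gamma,\hat b,\hat z)$ be the first maximiser. Write $\bar z$ for the truncation of $\hat z$.

Let $\cA_e$ be the set of maximisers when cell $e$ is deleted, and $\zeta^e=(\gamma^e,b^e,z^e)$ its first element. Let $\beta_e$ be the diameter of $\cA_e$ in $b$. Let $w_e$ be the smaller of one and its diameter in $z_e$. Write $\E_e$ for integration over cell $e$ and its auxiliary variables, and put
\[
\Delta_e=\E_e\Big[\max_{\cA_e}m_e(X_e'\gamma+X_e'b+z_e)-\max_{\cA_e}m_e(X_e'\gamma+z_e)\Big].
\]
We denote by $R_e$ any non-negative variables with $\sum_e\E R_e\le CN\varrho$, where this $C$ may depend on $C_1$.

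\begin{lemma}\label{lloo}
The following hold uniformly in $\lambda\in[0,1]$.
\begin{enumerate}[(a)]
\item $\cut{\hat z_e}^2+\ind\{\zeta^e\ne\hat\zeta\}\le R_e$.
\item $w_e\le CC_1\beta_e+R_e$.
\item $|\Delta_e+\frac12b^{e\prime}J_eb^e+\bar z_e\bc_e'\hat b|\le C\beta_e+\delta R_e$.
\end{enumerate}
The constants $C$ displayed in (b) and (c) do not depend on $C_1$.
\end{lemma}

\begin{proof}
(a) Fix $\zeta_0$ with $z=0$. Let $\bar u_e(\zeta)=\E u_e(\zeta)$ and $\Xi=\sum_e\{(u_e-\bar u_e)(\hat\zeta)-(u_e-\bar u_e)(\zeta_0)\}$. Optimality and \eqref{margin} give $cN\rho(\hat z)^2\le\Xi+CN\varrho$.

The proof of Lemma~\ref{lent} uses only a bounded conditional density and a first moment, so it applies to the covariates $(X_e,I_eX_e)$. The processes $o_e$ have bounded VC dimension and envelope $\ind\{|U_e-\frac12|\le CC_1\delta\}$. By the maximal inequality of \citet[Section~7]{pollard90},
\begin{equation}\label{orc}
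\E\sup_b\Big|\sum_eo_e(b)+\tfrac N2b'Jb\Big|\le C(C_1N\delta)^{1/2}.
\end{equation}
As $(N\delta)^{1/2}\le CN\varrho$, Lemma~\ref{lent}(c) yields $\E\Xi\le\frac c2N\E\rho(\hat z)^2+O(N\varrho)$. Hence $\E\Xi$ and $N\E\rho(\hat z)^2$ are at most $O(N\varrho)$.

We always have $u_e(\hat\zeta)\ge u_e(\zeta^e)$. If equality holds, both points maximise both criteria, so they coincide. Thus $\ind\{\zeta^e\ne\hat\zeta\}\le u_e(\hat\zeta)-u_e(\zeta^e)$. By independence, $\E u_e(\zeta^e)=\E\bar u_e(\zeta^e)$. By \eqref{bayes}, the oscillation of $\bar u_e$ is at most $1-c$ when $\delta_0$ is small. Therefore
\[
\sum_e\Pr(\zeta^e\ne\hat\zeta)\le\E\Xi+(1-c)\sum_e\Pr(\zeta^e\ne\hat\zeta),
\]
which proves (a).

(b) Choose $\zeta=(\gamma,b,z)\in\cA_e$ with $|z_e-z_e^e|\ge w_e/3$. If $u_e(\zeta)>u_e(\zeta^e)$, then $\hat\zeta\ne\zeta^e$. Condition on the other cells. When $|z_e^e|\le c$, the lower bound on the sub-densities gives $u_e(\gamma^e,b^e,z)>u_e(\zeta^e)$ with probability at least $cw_e$. Moreover $u_e(\gamma^e,b^e,z)\ne u_e(\zeta)$ with probability at most $C(C_1\beta_e+\delta_1)$. Hence
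\[
w_e\le C\big(\E_e\ind\{\zeta^e\ne\hat\zeta\}+\cut{z_e^e}^2+\delta_1+C_1\beta_e\big),
\]
and (a) applies.

(c) Fix $X_e=x$ and put $G^\pm(t)=\Pr\{Y_e=\pm1,\ \pm(S_e+t)>0\mid x\}$. These functions have bounded first and second derivatives. For any set of values of $t$, the conditional mean of $\max m_e(t)$ is $G^+(\sup t)+G^-(\inf t)$.

Let $a^+$ and $a^-$ be the supremum and infimum of $x'\gamma+z_e$ over $\cA_e$, and $a^e$ its value at $\zeta^e$. Adding $x'b$ moves $a^\pm$ by $x'b^e+O(\|x\|\beta_e)$. Replacing $a^\pm$ by $a^e$ in $G^\pm(a^\pm+x'b^e)-G^\pm(a^\pm)$ costs at most $C\|x\|\delta(w_e+\|x\|\delta_1)$, also when $a^\pm$ is infinite. So
\[
\Delta_e=M_e(\gamma^e+b^e,z^e)-M_e(\gamma^e,z^e)+O(\beta_e+\delta w_e+\delta\delta_1).
\]
If $\zeta^e=\hat\zeta$ and $\bar z_e=\hat z_e$, expand the difference by \eqref{grad}. Otherwise, all three terms on the left of (c) are $O(\delta)$. Parts (a) and (b) and Lemma~\ref{lent}(a) bound the remainders.
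\end{proof}

\subsection{Proof of Proposition~\ref{p2}}

Let $\varphi(\lambda)$ be the expected maximum of the mixed criterion. Its derivative is the sum over $e$ of the expected change in the maximum when $I_e$ is switched from zero to one.

The criterion without cell $e$ is integer-valued. Adding the cell with $I_e=1$ therefore raises the maximum by exactly $\max_{\cA_e}m_e(X_e'\gamma+X_e'b+z_e)$. Adding it with $I_e=0$ raises the maximum by at least
\[
\max_{\cA_e}m_e(X_e'\gamma+z_e)+\max_{\cA_e}o_e(b)-\ind\{\text{neither function is constant on }\cA_e\}.
\]
By independence, the indicator has $\E_e$-mean at most $CC_1\delta(w_e+\delta_1)\le C\beta_e+\delta R_e$. Furthermore,
\[
\E_e\max_{\cA_e}o_e(b)=\E_e\sup_{\cA_e}(\xi_e'b-\tfrac12b'J_eb)\ge-\tfrac12b^{e\prime}J_eb^e+\Big(\frac{C_1}{2d}-C\Big)\beta_e.
\]
Lemma~\ref{lloo}(c) and $\sum_e\bar z_e\bc_e=0$ now give
\[
\varphi'(\lambda)\le\Big(C-\frac{C_1}{2d}\Big)\sum_e\E\beta_e+\delta\sum_e\E R_e.
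\]
Fix $C_1$ so that the first term is non-positive. Then $\varphi(1)\le\varphi(0)+CN\delta\varrho$. At $\lambda=0$ the criterion is a function of $(\gamma,z)$ plus a function of $b$, and \eqref{orc} completes the proof. \qed

\subsection{Proof of Theorem~\ref{t1}}

Lemma~\ref{lmax} gives $\E\sup|\G|=o(N)$, so $\err\to0$ in probability by Assumption~\ref{a1}(iv). Apply Proposition~\ref{p2} with $\Gamma=\{0\}$, $\delta_1=0$, $\cB$ the rational points with $\|b\|<\delta$, and $\tau_2(b)=\lfloor cN\delta^2\rfloor\ind\{\|b\|>\delta/3\}$. For small $c$ we have $\tau_2(b)\le\frac N2b'Jb$.

The maximum on the left is always at least $L(0)$. It is at least $L(0)+\lfloor cN\delta^2\rfloor$ if the shell $\delta/3<\|\theta\|<\delta$ contains a maximiser of $L$. When $N\delta^2$ is large, this event thus has probability at most
\[
C\{(N\delta^3)^{-1/2}+h^2/\delta+\delta\}.
\]
The sum over dyadic $\delta$ between $T(N^{-1/3}+h^2)$ and $1/T$ is at most $C/T$. Let $n\to\infty$ and then $T\to\infty$. \qed

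\subsection{An interpolation formula}

For an array $s$, let $\sL(s)=\max_z\sum_e\ind\{Y_e(s_e+z_e)>0\}$, and let $\sL_{-e}(s)$ be the maximum without cell $e$. Let $z_e^+$ and $z_e^-$ be the supremum and infimum of $z_e$ over the maximisers without cell $e$. Then
\begin{equation}\label{step}
\sL(s)=\sL_{-e}(s)+\ind\{Y_e(s_e+z_e^{Y_e})>0\}.
\end{equation}
Suppose that $(Y_e,s_e,s_e',\vartheta_e)$ are independent across cells, with $|\vartheta_e|\le2$. With independent Bernoulli variables $I_e$ of mean $\lambda$, let $s_e^\lambda=s_e+I_e(s_e'-s_e)$ and
\[
Z_\lambda=\sL(s^\lambda)-\sL(s)-\sum_eI_e\vartheta_e,\qquad
\chi_e=\ind\{Y_e(s_e'+z_e^{Y_e})>0\}-\ind\{Y_e(s_e+z_e^{Y_e})>0\}-\vartheta_e,
\]
where $z_e^\pm$ are computed from $s^\lambda$.

\begin{lemma}\label{lint}
For twice continuously differentiable $\Psi$,
\[
\Big|\frac d{d\lambda}\E\Psi(Z_\lambda)-\E\Big[\Psi'(Z_\lambda)\sum_e\E_e\chi_e\Big]\Big|\le C\,\E\Big[\sup_{|x-Z_\lambda|\le C}|\Psi''(x)|\sum_e\E_e|\chi_e|\Big].
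\]
Consequently, $\sup_\lambda\E|Z_\lambda|\le\sup_\lambda\E|\sum_e\E_e\chi_e|+C\sup_\lambda(\sum_e\E|\chi_e|)^{1/2}$.
\end{lemma}

\begin{proof}
By \eqref{step}, switching $I_e$ from zero to one adds $\chi_e$ to $Z_\lambda$. Both values are within $C$ of the value $Z^{-e}$ computed without cell $e$, which is independent of that cell. The $e$th term of the derivative is therefore $\E[\Psi'(Z^{-e})\E_e\chi_e]$, up to the stated error. Replacing $Z^{-e}$ by $Z_\lambda$ costs an error of the same form. For the last claim, take $\Psi(x)=(x^2+\kappa^2)^{1/2}$ and optimise $\kappa$.
\end{proof}

\subsection{Proof of Proposition~\ref{p1}}

The regression function has the sign of $V_e$, so it is generated by a heteroskedastic centred normal error. Also $\dot g_e$ is a positive constant and $A=0$, so Assumption~\ref{a1} holds. Here $h\asymp n^{-1/3}$ and $Nh^6\ge1$.

Let $\theta=\eta h^2$ with $0<\eta\le1$. Use Lemma~\ref{lint} with $s=S$, $s'=S+X\theta$ and $\vartheta=0$, so that $Z_1=L(\theta)-L(0)$. The maximisers for $s^\lambda$ are those of the mixed criterion with $\Gamma=\{0\}$ and $\cB=\{\theta\}$, and $\E_e\chi_e=\Delta_e$. With $\phi$ the normal density and $k=\frac18\phi\tanh^2$, differentiating $G^\pm$ gives
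\[
\Delta_e=\theta\{k(z_e^+)+k(z_e^-)\}+O(\theta^2).
\]

We claim that $\sum_ek(z_e^+)\ge cNh^2$ with probability at least $3/4$, uniformly in $\eta$ and $\lambda$. Consider the $N/n$ clusters of the longer dimension. Moving one of their effects from $0$ to $h$ changes the score by a sum with mean $O(nh^2)$ and variance of order $nh\asymp(nh^2)^2$. By the central limit theorem, the change exceeds $nh^2$ with probability at least $c$, independently across clusters. So, with probability tending to one, the maximum exceeds the score at $z=0$ by $cNh^2$.

Lemma~\ref{lloo}(a) gives $\rho(\hat z)=O_P(h)$. By \eqref{margin} and Lemma~\ref{lent}(b), with $r$ a small multiple of $h$, we then have both $|\bar z|_1\ge ch$ and $\rho(\hat z)\le Ch$ with probability at least $4/5$. On this event, the Paley--Zygmund and Markov inequalities give $ch\le|\hat z_e|\le Ch$ for a fixed fraction of the cells. Finally, $\sum_e\E\cut{z_e^+-\hat z_e}\le CNh^2=o(Nh)$ by Lemma~\ref{lloo}. The claim follows.

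Put $a=N\theta h^2$. Then $N\theta^2=\eta a$, $\sum_e\E|\chi_e|\le CN\theta\le Ca^2/\eta$, and $\E|\sum_e\Delta_e|\le Ca$ by Lemma~\ref{lloo}(c). Hence $\E|Z_\lambda|\le Ca\eta^{-1/2}$. With $\kappa=a/\eta^2$ and $\eta$ small, $\Pr(|Z_\lambda|\le\kappa)\ge3/4$. Lemma~\ref{lint} gives
\[
\frac d{d\lambda}\E\tanh(Z_\lambda/\kappa)\ge\frac{ca-C\eta a}\kappa-\frac{Ca^2}{\eta\kappa^2}\ge\eta^2(c-C\eta).
\]
Fix $\eta$ so that this is positive. Then $\Pr\{L(\theta)-L(0)\ge c_2Nh^4\}\ge c_2$ for some $c_2>0$.

By Proposition~\ref{p2}, $\sup_{|b|<\eta'h^2}L(b)-L(0)$ has mean at most $C\sqrt{\eta'}Nh^4$ for $\eta'\le1$. For small $\eta'$, it is therefore less than $L(\theta)-L(0)$ with probability at least $c_2/2$. \qed

\section{Proofs under Assumptions~\ref{a1} and~\ref{a2}}\label{sB}

\subsection{The spectral measure}

Put $D=N/n$, $H=n^{-1/10}$ and $\mathcal R=[N^{-1/3},N^{-1/3}n^{1/100}]$. Then $p\asymp n$ and $h^2\le Cn^{-4/3}$, and $Dt\ge cn$ for $t\in\mathcal R$.

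For $|s|\le H$ we have $f_e^\pm(s\mid x)\ge\underline f_e(x):=(f_e(x)-C_0H)_+$. If $|S_e|<H$, label cell $e$ \emph{neutral} with probability $\underline f_e(X_e)/f_e^{Y_e}(S_e\mid X_e)$, independently across cells. A cell is neutral with probability of order $H$. Given that it is neutral, $S_e$, $Y_e$ and $X_e$ are independent, $S_e$ is uniform on $[-H,H)$ and $Y_e$ is symmetric. The non-neutral part of the law has sub-densities at most $CH$ on $[-H,H]$.

Let $\mathscr H$ be generated by the labels, all the $Y_e$, and the $S_e$ of the non-neutral cells. Given $\mathscr H$, regard $[-H,H)$ as a circle and consider
\[
F(s)=\sL(s)-\sum_{e\text{ neutral}}\frac{Y_es_e}{2H}
\]
as a function of the neutral coordinates, with $s_e=S_e$ in the other cells. To \emph{rotate} a coordinate is to add a number to it modulo $2H$. Rotations act only on neutral cells.

The Fourier coefficients $\hat F(\omega)$ have $\omega_e\in(\pi/H)\mathbb Z$, with $\omega_e=0$ for non-neutral cells. Define
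\[
\mu(\mathcal E)=\E\sum_{\omega\in\mathcal E\setminus\{0\}}|\hat F(\omega)|^2,\qquad\dv_v\omega=\sum_{e\ni v}\omega_e.
\]
For any $z\in[-\infty,\infty]$, the function $\ind\{Y(s+z)>0\}-Ys/(2H)$ is a sawtooth on the circle, with constant slope and one jump of size one. Its coefficient at $\xi\ne0$ has modulus $1/(2H|\xi|)$. By \eqref{step}, $F$ is a constant plus such a sawtooth in each coordinate separately. Hence $\mu(\omega_e=\xi)=\Pr(e\text{ neutral})/(2H\xi)^2$, and
\begin{equation}\label{marg}
\mu(|\omega_e|>s)\le C/s\qquad\text{for all }e\text{ and all }s>0.
\end{equation}

Rotate the coordinates by amounts $t_e$ that are independent of $S$ given $\mathscr H$. Let $Z$ be the change in $F$, and put $W=\sum_{e\text{ neutral}}|t_e|/H$. Apply Lemma~\ref{lint} conditionally on $\mathscr H$ and the $t_e$, with $\vartheta_e=Y_e(s_e'-s_e)/(2H)$. Then $\E_e\chi_e=0$ and $\E_e|\chi_e|\le C|t_e|/H$. Taking $\Psi(x)=x^2$ and then $\Psi(x)=x^4$ gives
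\begin{equation}\label{rot}
\E Z^2\le C\E W,\qquad\E Z^4\le C\E(W+W^2).
\end{equation}
Suppose, in particular, that only the cells of one cluster are rotated, by amounts that are independent of each other and of the labels. If $|t_e|\le H$, $\E|t_e|\le t$ and $Dt\ge1$, then
\begin{equation}\label{four}
\E Z^4\le C(Dt)^2.
\end{equation}
We also use H\"older's inequality in the form
\begin{equation}\label{hold}
\sum_v\E Z_v^2\le\Big(\sum_v\E|Z_v|\Big)^{2/3}\Big(\sum_v\E Z_v^4\Big)^{1/3}.
\end{equation}

\subsection{Frequencies balance within clusters}

The next lemma shows that the frequencies in a cluster nearly sum to zero, and that much smaller frequencies cannot supply the balance.

\begin{lemma}\label{lbal}
For $t,B\in\mathcal R$ with $B\ge4t$,
\begin{enumerate}[(a)]
\item $\sum_v\mu(|\dv_v\omega|>1/t)\le Nt\,n^{-c}$;
\item $\sum_v\mu\big(\sum_{e\ni v}|\omega_e|\ind\{|\omega_e|\le1/B\}>1/t\big)\le CNt\,(t/B)^{1/3}\log N$.
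\end{enumerate}
\end{lemma}

\begin{proof}
Let $\hat z$ be the first maximiser in $\sL(S)$. By Lemma~\ref{lloo}(a), $\E\rho(\hat z)^2\le Ch^2$.

(a) Let $Z_v$ be the change in $F$ when the cells of $v$ are rotated by $t$, and let $s_e$ be the rotated value of $S_e$. Lowering the effect of $v$ by $t$ shows that $Z_v\ge\sum_{e\ni v}\psi_e(\hat z)$, where
\[
\psi_e(z)=\ind\{Y_e(s_e+z_e-t)>0\}-m_e(z_e)-Y_e(s_e-S_e)/(2H).
\]
Since $\E Z_v=0$, we get $\E|Z_v|\le2\E|\sum_{e\ni v}\psi_e(\hat z)|$.

The pairs $(s_e,Y_e)$ and $(S_e,Y_e)$ have the same law, so $|\E\psi_e(z)|\le Ct(\cut{z_e}+t)$. If $|z_e|\le H/2$, then $\psi_e(z)=-Y_et/(2H)$ for a neutral cell, whether or not it wraps around the circle. In that case the probability that $e$ is non-neutral and $\psi_e(z)\ne0$ is at most $CtH$. For every $z$ we have $\E\psi_e(z)^2\le Ct$. Hence
\[
\E\psi_e(z)^2\le Ct(H+\cut{z_e}^2/H^2).
\]
Apply Lemma~\ref{lmax} in each dimension, with $\zeta$ consisting of $z$ and one sign per cluster, and evaluate at $\hat z$. As $h^2/H^2\le H$, optimising $\kappa$ gives
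\[
\sum_v\E|Z_v|\le CNth+C(NtHp\log N)^{1/2}\le n^{-c}p(Dt)^{1/2}.
\]
The last step uses $h^2Dt\le Cn^{-1/3+1/100}$. By \eqref{four} and \eqref{hold},
\[
2\sum_v\int\{1-\cos(t\dv_v\omega)\}\,d\mu=\sum_v\E Z_v^2\le Nt\,n^{-c}.
\]
The same holds for every rotation in $[t,2t]$. Averaging over this interval proves (a).

(b) Let $\nu(dy)=ty^{-2}\ind\{B\le|y|\le H\}\,dy$, which has mass at most $1/2$. Rotate each cell of $v$ by an independent amount with law $\nu$, the remaining mass being at zero. Let $T_vF$ be the average of $F$ over these rotations, and now put $Z_v=T_vF-F$.

The operator $T_v$ multiplies $\hat F(\omega)$ by $\prod_{e\ni v}\{1-\int(1-\cos y\omega_e)\,\nu(dy)\}$. Each factor lies in $[0,1]$. It is at most $1-ct|\omega_e|$ when $0<|\omega_e|\le1/B$, as we see by integrating over $1\le|y\omega_e|\le\pi$. So the left side of (b) is at most $C\sum_v\E Z_v^2$.

Let $\psi_e^y(z)$ be the change in the sawtooth of cell $e$ at $z_e$ under rotation by $y$, and zero if $e$ is non-neutral. It has mean zero and second moment at most $C|y|$. Keeping the effects at $\hat z$ gives $Z_v\ge\int\sum_{e\ni v}\psi_e^y(\hat z)\,\nu(dy)$. Again $\E Z_v=0$, so Lemma~\ref{lmax} gives
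\[
\sum_v\E|Z_v|\le C\int(N|y|p\log N)^{1/2}\nu(dy)\le Ct(NpB^{-1}\log N)^{1/2}.
\]
By Jensen's inequality and \eqref{four}, $\E Z_v^4\le C(Dt\log N)^2$. Now apply \eqref{hold}.
\end{proof}

\subsection{Short cycles are negligible}

A \emph{cycle of length} $\ell\ge2$ consists of distinct cells $e_1,\dots,e_\ell$ and distinct clusters $v_1,\dots,v_\ell$ with $v_j\in e_{j-1}\cap e_j$, where $e_0=e_\ell$. Its \emph{type} is the list of the dimensions of the $v_j$. Given the type, each of $e_{j-1}$ and $e_j$ determines $v_j$.

\begin{lemma}\label{lcyc}
Let $B\in\mathcal R$, $W\ge1$ and $\ell\ge2$. Let $\mathcal E$ be the set of $\omega$ such that $\sum_e\cut{B\omega_e}^2\le W$ and the cells with $|\omega_e|>1/B$ contain a cycle of length $\ell$. Then
\[
\mu(\mathcal E)\le NB\,(C\ell W)^\ell(\log N)^2\,n^{-c3^{-\ell}}.
\]
\end{lemma}

\begin{proof}
There are at most $K^\ell$ types, so we may fix one.

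\emph{Step 1: reduction to random signs.} Independently of everything else, give each cell one of the colours $1,\dots,\ell$, each with probability $1/(2\ell W)$, and otherwise no colour. Let the $y_e$ be independent and uniform on $[0,B]$ for coloured neutral cells, and zero for the rest. For uniform signs $\sigma_e$, let $\Phi(\sigma)$ be the value of $F$ after rotating $S_e$ by $\sigma_ey_e$. Put
\[
\bq(e_1,\dots,e_\ell)=\E_\sigma[\Phi(\sigma)\sigma_{e_1}\cdots\sigma_{e_\ell}]
\]
if the cells form a cycle of the fixed type and $e_j$ has colour $j$ for every $j$. Otherwise put $\bq(e_1,\dots,e_\ell)=0$.

As a function of $S$, this expectation has Fourier coefficients of modulus
\[
|\hat F(\omega)|\prod_j|\sin(y_{e_j}\omega_{e_j})|\prod_{e\notin\{e_1,\dots,e_\ell\}}|\cos(y_e\omega_e)|.
\]
For $\omega\in\mathcal E$, take one of its cycles. It is correctly coloured with probability $(2\ell W)^{-\ell}$, and then each squared sine has mean at least $c$. The product of the squared cosines has mean at least $1-\sum_e\cut{B\omega_e}^2/(2W)\ge1/2$. By Parseval's identity, $\mu(\mathcal E)\le(C\ell W)^\ell\E\|\bq\|^2$. It remains to prove
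\begin{equation}\label{qb}
\E\|\bq\|^2\le NB\,C^\ell(\log N)^2n^{-c3^{-\ell}}.
\end{equation}

\emph{Step 2: bounds for single clusters.} By the sawtooth form, $\Phi$ differs by a linear function of $\sigma$, which does not affect $\bq$, from a function
\[
\Phi_0(\sigma)=\max_z\Big\{F_0(z)+\sum_e\sigma_e\sd_e(z)\Big\}.
\]
Here $\sd_e(z)=Y_e/2$ if the jump of the sawtooth at $z_e$ lies within distance $y_e$ of $S_e$ on the circle, and $\sd_e(z)=0$ otherwise. For fixed $z$ we have $\Pr\{\sd_e(z)\ne0\}\le CB$. The vector $\sd(z)$ takes at most $N^{Cp}$ values. Outside an event of probability $N^{-10}$, for all $z$ and all clusters $v\ne v'$,
\begin{equation}\label{deg}
\sum_{e\ni v}\sd_e(z)^2\le CDB\log N,\qquad\sum_{e\ni v,v'}\sd_e(z)^2\le n^{-c}DB.
\end{equation}
Indeed, Lemma~\ref{lmax} with $\kappa=1$ bounds these sums by $C(DB+p\log N)$ and $C(DB/n+p\log N)$. This proves the first bound, and the second if $K\ge4$. If $K=3$, Chernoff's inequality shows that two clusters share at most $CnH$ neutral cells, which gives the second bound.

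The exceptional event does not involve $\sigma$, and $\|\bq\|\le CN$. We may therefore set $\bq=0$ on it. For a given position on the cycle, let $\bq^v$ be the restriction of $\bq$ to cycles with the cluster $v$ in that position. Then $\|\bq^v\|^2$ is at most the mean squared change in $\Phi$ when the signs in $v$ are redrawn. By Jensen's inequality and \eqref{four},
\begin{equation}\label{inf}
\E\|\bq^v\|^4\le C(DB)^2,\qquad\E\|\bq\|^2\le CpDB.
\end{equation}

\emph{Step 3: passing round the cycle.} For $1\le j\le\ell$ define
\begin{align*}
\bq_j(e_1,\dots,e_j)&=\sum_{e_{j+1},\dots,e_\ell}\bq(e_1,\dots,e_\ell)\,\sigma_{e_{j+1}}\cdots\sigma_{e_\ell},\\
\ba_j(e_2,\dots,e_j)&=\sum_{e_1}\sd_{e_1}(z)\,\bq_j(e_1,\dots,e_j).
\end{align*}
Thus $\ba_1$ is a scalar. Unless we say that $z$ is fixed, we evaluate $\ba_j$ at a maximiser $z(\sigma)$ in $\Phi_0(\sigma)$. For $j\ge2$ put $x_j=\E\|\ba_j\|^2/\{p(DB)^2\}$.

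Given $e_2,\dots,e_\ell$, the cell $e_1$ must contain two specified clusters. The Cauchy--Schwarz inequality, \eqref{deg} and \eqref{inf} therefore give $x_\ell\le n^{-c}$. This is where the closing of the cycle is used.

Let $j<\ell$, and split $\bq$, $\bq_j$, $\ba_j$ and $\ba_{j+1}$ according to $v=v_{j+1}$. Then
\[
\ba_j^v=\sum_{e_{j+1}\ni v}\ba_{j+1}^v(\cdot,e_{j+1})\,\sigma_{e_{j+1}},\qquad\sum_v\|\ba_{j+1}^v\|^2=\|\ba_{j+1}\|^2.
\]
Fix $z$ and everything except the signs of colour $j+1$. The ratios $r_v=\|\ba_j^v\|^2/\|\ba_{j+1}^v\|^2$, with $0/0=0$, are then independent. They satisfy $\E\exp(r_v/4)\le\sqrt2$. To see this, let $P$ be a matrix of unit Frobenius norm and $g$ a standard normal vector, and note that
\[
\E\exp(\|P\sigma\|^2/4)=\E\exp(g'P\sigma/\sqrt2)\le\E\exp(\|P'g\|^2/4)\le\sqrt2.
\]
A union bound over the values of $\sd(z)$ gives $\E\max_z\sum_vr_v\le Cp\log N$. Hence
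\begin{equation}\label{first}
\sum_v\E\|\ba_j^v\|\le C(p\log N\,\E\|\ba_{j+1}\|^2)^{1/2}=CpDB(x_{j+1}\log N)^{1/2}.
\end{equation}

Now let $j\ge2$. The arrays $\ba_j^v$ have disjoint supports, because $e_j$ determines $v$. Given $e_2$, the cell $e_1$ contains a specified cluster, so $\|\ba_j^v\|^2\le CDB\log N\,\|\bq_j^v\|^2$ by \eqref{deg}. A polynomial $P$ of degree at most $\ell$ in random signs satisfies $\E P^4\le9^\ell(\E P^2)^2$ \citep[Chapter~9]{odonnell14}. With Minkowski's inequality and \eqref{inf}, this gives
\[
\sum_v\E\|\ba_j^v\|^4\le C9^\ell p(DB)^4(\log N)^2.
\]
By \eqref{hold} and \eqref{first}, $x_j\le C^\ell(\log N)x_{j+1}^{1/3}$. Iterating gives $x_2\le(C^\ell\log N)^{3/2}n^{-c3^{-\ell}}$. Then \eqref{first} with $j=1$ bounds $\E|\ba_1|$ by the right side of \eqref{qb}.

\emph{Step 4: conclusion.} Let $\partial_e\Phi_0$ be half the difference between the values of $\Phi_0$ at $\sigma_e=1$ and $\sigma_e=-1$. Then
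\[
\|\bq\|^2=\sum_e\E_\sigma[\partial_e\Phi_0\,\bq_1(e)],\qquad\E_\sigma\|\bq_1\|^2=\|\bq\|^2.
\]
As $\Phi_0$ is a maximum, $0\le\sigma_e\{\sd_e(z(\sigma))-\partial_e\Phi_0\}\le1$. Also $\E_\sigma[\sigma_e\partial_e\Phi_0]=0$. When \eqref{deg} holds, it follows that
\[
\sum_e\E_\sigma\{\sd_e(z(\sigma))-\partial_e\Phi_0\}^2\le\E_\sigma\max_z\sum_e\sigma_e\sd_e(z)\le Cp(DB)^{1/2}\log N\le NB\,n^{-c}.
\]
By the Cauchy--Schwarz inequality and \eqref{inf}, $\E\|\bq\|^2\le\E|\ba_1|+NBn^{-c}$. This proves \eqref{qb}.
\end{proof}

\subsection{High frequencies have little weight}

\begin{lemma}\label{lflux}
If $N^{1/3}(\log N)^{-2}\le s_0\le N^{1/3}$, then
\[
\mu\big(\max_e|\omega_e|>s_0\big)\le\frac N{s_0}(\log N)^{-1/8}.
\]
\end{lemma}

\begin{proof}
Put $\Lambda=(\log N)^6$, $j_*=\lfloor\frac14\log\log N\rfloor$ and $s_j=s_0\Lambda^{-j}$. For $j\le j_*$ we have $1/s_j\in\mathcal R$. Let $B=1/s_{j_*}$ and $W=\Lambda^{j_*+1}$.

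By \eqref{marg}, $\mu(\sum_e\cut{B\omega_e}^2>W)\le CNB/W=CN/(s_0\Lambda)$. For $\ell\le2j_*$ we have $3^\ell\le(\log N)^{0.55}$. So the bounds of Lemma~\ref{lcyc} for these lengths sum to at most
\[
(N/s_0)\exp\{C(\log\log N)^3-c(\log N)^{0.45}\}.
\]
It thus suffices to bound $\mu(\mathcal G)$, where $\mathcal G$ is the set of $\omega$ such that $\max_e|\omega_e|>s_0$ and the cells with $|\omega_e|>s_{j_*}$ contain no cycle of length at most $2j_*$.

For $\omega\in\mathcal G$ we grow a tree. Generation $0$ is one cell with $|\omega_e|>s_0$. Take a cell $e$ of generation $j<j_*$ and a cluster $v\in e$ other than the one through which $e$ was reached. The children of $e$ through $v$ are the other cells $e'\ni v$ with $|\omega_{e'}|>s_{j+1}$. A repetition would create a cycle of length at most $2j_*$, so all cells and clusters reached are distinct.

Put $x_e=\min(s_0,|\omega_e|)$ and
\[
y_{v,j}=\min\Big(s_0,\ |\dv_v\omega|+\sum_{e'\ni v}|\omega_{e'}|\ind\{|\omega_{e'}|\le s_{j+1}\}\Big).
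\]
By the triangle inequality, $x_e$ is at most $y_{v,j}$ plus the sum of $x_{e'}$ over the children through $v$. Since $x_e\ge s_j$, that sum is at least
\[
0.9\,x_e-y_{v,j}\ind\{y_{v,j}>s_j/10\}.
\]
For $s_j/10\le y\le s_0$, Lemma~\ref{lbal} with $t=2/y$ and $1/s_{j+1}$ in place of $B$ gives
\[
\sum_v\mu(y_{v,j}>y)\le CNy^{-1}\{(s_{j+1}/y)^{1/3}\log N+n^{-c}\}.
\]
Integrating this tail yields $\sum_v\int y_{v,j}\ind\{y_{v,j}>s_j/10\}\,d\mu\le CN/\log N$.

Let $\Pi_j$ be the integral over $\mathcal G$ of the sum of $x_e$ over generation $j$. Each cell has at least $K-1\ge2$ clusters through which to continue. Hence $\Pi_{j+1}\ge1.8\,\Pi_j-CN/\log N$, and so
\[
\Pi_{j_*}\ge1.8^{j_*}\{s_0\mu(\mathcal G)-CN/\log N\}.
\]
On the other hand, \eqref{marg} gives
\[
\Pi_{j_*}\le\sum_e\int x_e\ind\{|\omega_e|>s_{j_*}\}\,d\mu\le CN\{1+\log(s_0/s_{j_*})\}\le CN(\log\log N)^2.
\]
The lemma follows because $\frac14\log1.8>0.146>1/8$.
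\end{proof}

Let $t$ be as in Proposition~\ref{p3}, and take $s_0=t^{-1}(\log N)^{-1/16}$. By \eqref{marg}, $\int\omega_e^2\ind\{|\omega_e|\le s_0\}\,d\mu\le Cs_0$. With Lemma~\ref{lflux}, this gives
\begin{equation}\label{super}
\int\min(1,t^2\|\omega\|^2)\,d\mu\le\frac N{s_0}(\log N)^{-1/8}+CNt^2s_0\le CNt(\log N)^{-1/16}.
\end{equation}

\subsection{Proof of Proposition~\ref{p3}}

Put $t_e=X_e'\theta$ if $e$ is neutral and $|X_e'\theta|\le H/2$, and $t_e=0$ otherwise. Let $s$ be $S$ rotated by $(t_e)$, let $s_e'=S_e+X_e'\theta$, and set
\[
\vartheta_e=Y_e(S_e+t_e-s_e)/(2H)-\tfrac12\theta'J_e\theta.
\]
In the notation of Lemma~\ref{lint},
\begin{equation}\label{dec}
L(\theta)-L(0)+\tfrac N2\theta'J\theta=\{F(s)-F(S)\}+\sum_e\frac{Y_et_e}{2H}+Z_1.
\end{equation}

Given $\mathscr H$, the $t_e$ of the neutral cells are independent of each other and of $S$, with second moments at most $Ct^2$. In a neutral cell, the law of $X_e$ is reweighted by $\underline f_e=f_e+O(H)$. By Assumption~\ref{a2}, the mean $\bar t_e$ of $t_e$ in such a cell is therefore $O(tH)$. Rotate first by $t_e-\bar t_e$ and then by $\bar t_e$. Parseval's identity for the first rotation and \eqref{rot} for the second give
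\[
\E\{F(s)-F(S)\}^2\le C\int\min(1,t^2\|\omega\|^2)\,d\mu+CNtH\le CNt(\log N)^{-1/16},
\]
by \eqref{super}. The second term of \eqref{dec} has mean zero and variance at most $CNt^2/H$.

It remains to bound $Z_1$. The array $(s_e^\lambda,Y_e)$ has the same law as $(S_e+I_eX_e'\theta,Y_e)$. So Lemma~\ref{lloo} applies with $\Gamma=\{0\}$ and $\cB=\{\theta\}$, for which $\beta_e=0$ and $\varrho\le Ch^2$. The first term of $\vartheta_e$ has mean zero, so $\E_e\chi_e=\Delta_e+\frac12\theta'J_e\theta$. By Lemma~\ref{lloo}(c) and $\sum_e\bar z_e\bc_e=0$,
\[
\E\Big|\sum_e\E_e\chi_e\Big|\le CNth^2.
\]

Suppose that $|z_e^+|$, $|z_e^-|$ and $|X_e'\theta|$ are at most $H/2$. For a neutral cell, the first term of $\vartheta_e$ then cancels the effect of wrapping around the circle, so $\chi_e=\frac12\theta'J_e\theta$. The same holds for a non-neutral cell, unless $S_e$ lies in an interval of length $|X_e'\theta|$ inside $[-H,H]$, where its sub-density is at most $CH$. Without these restrictions, $\E_e|\chi_e|\le Ct$. Hence
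\[
\E|\chi_e|\le CtH+Ct\Pr\big(\max_\pm|z_e^\pm|>H/2\big)+Ct^2/H^2.
\]
By Lemma~\ref{lloo}(a) and (b), the probabilities sum to at most $CNh^2/H^2$. So $\sum_e\E|\chi_e|\le CNtH$, and Lemma~\ref{lint} gives
\[
\E|Z_1|\le CNth^2+C(NtH)^{1/2}\le(Nt)^{1/2}n^{-c}.
\]
Here we used $(Nt)^{1/2}h^2\le Cn^{(2-K)/3}(\log N)^{1/2}$. \qed

\subsection{Proof of Theorem~\ref{t2}}

Put $a=1/(300d)$ and
\[
\delta_1=N^{-1/3}(\log N)^a,\qquad r=N^{-1/3}(\log N)^{-a},\qquad\delta=N^{-1/3}(\log N)^{-5a}.
\]
By Theorem~\ref{t1}, $\Pr(\err>\delta_1)\to0$. Let $\Gamma$ be a $\delta/2$-net of the ball of radius $\delta_1$, containing $0$ and at most $C(\log N)^{6ad}$ points. Let $\cB$ be the rational points with $\|b\|<\delta$. Take $\tau_2=0$ and $\tau_1(\gamma)=\lfloor cNr^2\rfloor\ind\{\|\gamma\|\ge r/2\}$, with $c$ so small that $\tau_1(\gamma)\le\frac N2\gamma'J\gamma$.

The set of maximisers of $L$ is open. If $r<\err\le\delta_1$, it therefore contains a point $\gamma+b$ with $\|\gamma\|\ge r/2$. Propositions~\ref{p2} and~\ref{p3} give
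\begin{align*}
\lfloor cNr^2\rfloor\Pr(r<\err\le\delta_1)
&\le\sum_{\gamma\in\Gamma}\E\big|L(\gamma)-L(0)+\tfrac N2\gamma'J\gamma\big|+C(N\delta)^{1/2}+CN\delta\delta_1\\
&\le CN^{1/3}\big\{(\log N)^{6ad+a/2-1/32}+(\log N)^{-5a/2}\big\}.
\end{align*}
Since $Nr^2=N^{1/3}(\log N)^{-2a}$ and $6ad+5a/2<1/32$, the probability tends to zero. \qed

\end{document}
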